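# Label Collapse in Ising Aggregation of LLM Judges via Pseudo-Likelihood EM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ising models have been proposed for aggregating the dependent votes of $K$ LLM judges without ground-truth labels. A convenient way to fit them is EM with each class likelihood replaced by a pseudo-likelihood. Pseudo-likelihoods do not sum to one, and we ask what this substitution rewards. We first prove a sharp, dimension-free substitute for Markov's inequality. Under any Ising model of bounded width, the largest probability with which another pseudo-likelihood can exceed the true one by a factor $e^s$ has order $s^{-1/2}$, for $1\le s\le cK$. For likelihoods it is at most $e^{-s}$. We deduce a threshold for informative panels with bounded within-class covariance. If the two coupling matrices differ by much more than $K^{1/4}$ in Frobenius norm, every near-maximizer of the surrogate objective has vanishing risk. If they differ by much less, every near-maximizer gives the same label to all but a $\Theta(K^{-1/2})$ fraction of the items, although a weighted majority vote is almost always correct. The collapse also occurs in a Curie–Weiss example introduced to show the advantage of Ising aggregation. Finally, for six conditionally independent judges of accuracy up to $93\%$, the true parameter is an unstable fixed point of the algorithm.

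## 1 Introduction

A panel of $K$ LLM judges votes on an item whose label $Y\in\{0,1\}$ is unknown, and an aggregator must predict $Y$ from the votes. The classical model of Dawid and Skene [7] assumes that the votes are *conditionally independent* (CI) given $Y$. Balasubramanian, Podkopaev and Kasiviswanathan [1] replace this assumption by a hierarchy of Ising models. They give examples in which the Bayes risk tends to zero while the risk of the CI predictor does not.

To benefit from this separation, one has to fit the model to unlabeled votes. The generalized EM algorithm of [1] uses Besag's pseudo-likelihood [2] in the M-step. Its first option for the E-step is to score each class by the same pseudo-likelihood, as Dikmen [10] had also proposed. We call this procedure *pseudo-likelihood EM* (PL-EM). Whether such surrogate algorithms inherit the separation is left open in [1, Section 5].

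The E-step of PL-EM treats a pseudo-likelihood as a probability distribution, although its total mass can be exponentially large in $K$. This leads to our question:

> *How much can a class gain by being unnormalized, and when is that gain worth more to the algorithm than the true label?*

The gain has order $\sqrt K$, and it comes from a class containing a $K^{-1/2}$ fraction of the items. The label is often worth only $O(1)$. A pseudo-likelihood predicts each vote from the other $K-1$, and these already reveal the label. Accurate judges can therefore make the latent class redundant, which frees the objective to use it for something else.

### 1.1 Our Contributions

- **A Markov Inequality for Pseudo-Likelihoods.** In Section 3.1 we determine, up to constants, the worst-case upper tail of a pseudo-likelihood ratio. The result holds at every temperature and places no restriction on the competing parameter.

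- **Collapse Results.** In Section 3.2 we show that every fit whose objective exceeds that of a label-aware oracle by order $\sqrt K$ is a nearly constant classifier. This applies to all near-maximizers whenever a single Ising model predicts the votes almost as well as the oracle.

- **A Threshold for Recovery.** In Section 3.3 we locate the transition between collapse and recovery at $\|W_1^\star-W_0^\star\|_F\asymp K^{1/4}$. We also show that near-maximizers lose the entire separation of [1, Theorem 1].

- **Instability with Six Judges.** Appendix B treats the panel size used in the experiments of [1]. There the truth can be an unstable fixed point of PL-EM even when the Bayes error is about $0.3\%$.

Earlier work, including the sources of the proof techniques, is discussed in Appendix A.

## 2 Pseudo-Likelihood EM for Dependent Judges

### 2.1 Class-dependent Ising Model

We code the votes as spins $X\in\{\pm1\}^K$. An Ising parameter $\theta=(h,W)$ consists of a vector and a symmetric matrix with zero diagonal. It defines the law $\mathrm P_\theta(x)\propto\exp(h^\top x+\frac12x^\top Wx)$. Its *local fields* and *pseudo-likelihood* are
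$$
a_j^\theta(x)=h_j+\sum_kW_{jk}x_k,\qquad
L_\theta(x)=\prod_{j=1}^K\mathrm P_\theta(x_j\mid x_{-j})=\prod_{j=1}^K\frac{1+x_j\tanh a_j^\theta(x)}2 .
$$
The *width* of $\theta$ is $\max_j(|h_j|+\sum_k|W_{jk}|)$.

The data follow the class-dependent model of [1]. Thus $\mathrm P(Y=1)=\pi\in(0,1)$, and given $Y=y$ the votes have law $\mathrm P_y:=\mathrm P_{\theta_y^\star}$. We assume that both true parameters have width at most $\lambda$, and write $\Delta W=W_1^\star-W_0^\star$. The class-independent model is the case $\Delta W=0$, and CI is the case $W_0^\star=W_1^\star=0$.

### 2.2 The Surrogate Objective

A *fit* is a triple $\Theta=(p,\theta_0,\theta_1)$, with class weights $p_1=p\in(0,1)$ and $p_0=1-p$. The fitted Ising parameters are unrestricted. At the population level, PL-EM computes responsibilities $\gamma_z(x)\propto p_zL_{\theta_z}(x)$ and then maximizes
$$
Q(\Theta'\mid\Theta)=\mathbb E\sum_{z\in\{0,1\}}\gamma_z(X)\log\big(p'_zL_{\theta'_z}(X)\big)
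$$
over $\Theta'$. By Jensen's inequality, exactly as for ordinary EM [8], this is an ascent method for
$$
F(\Theta)=\mathbb E\log\big(p_0L_{\theta_0}(X)+p_1L_{\theta_1}(X)\big).
$$
The fitted classifier is $g_\Theta=\mathbf 1\{\gamma_1\ge1/2\}$. We grant it the better naming of its two classes, so its risk is
$$
R(\Theta)=\min\{\mathrm P(g_\Theta(X)\ne Y),\ \mathrm P(g_\Theta(X)=Y)\}.
$$

**Oracle Score and Pooling Cost.** Define
$$
F^\circ=\mathbb E\log L_{\theta_Y^\star}(X),\qquad
\Gamma=F^\circ-\sup_\theta\mathbb E\log L_\theta(X).
$$
The first quantity is the score of an oracle that knows the labels and the true parameters. The *pooling cost* $\Gamma$ is what is lost by fitting one Ising model to all items. Gibbs' inequality, applied to each conditional distribution, gives $\Gamma\ge0$.

## 3 Collapse and Recovery Results

Throughout, $|\cdot|$ is the Euclidean norm. The letters $c,C$ denote positive constants that may change from line to line and never depend on $K$ or on the fit. The proofs are in Appendix C.

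### 3.1 A Markov Inequality for Pseudo-Likelihood Ratios

If $X\sim\mathrm P$ and $\mathrm P'$ is any probability law, then $\log(\mathrm P'(X)/\mathrm P(X))\ge s$ with probability at most $e^{-s}$. Our first theorem gives the corresponding bound for pseudo-likelihoods.

**Theorem 1 (Sharp tail of the pseudo-likelihood ratio).** *Let $X\sim\mathrm P_{\theta^\star}$, where $\theta^\star$ has width at most $\lambda$. For any Ising parameter $\theta$, put*
$$
G(x)=\log\frac{L_\theta(x)}{L_{\theta^\star}(x)},\qquad
V(x)=\sum_j\big(\tanh a_j^\theta(x)-\tanh a_j^{\theta^\star}(x)\big)^2 .
$$
*There are $c_0,c,C>0$, depending only on $\lambda$, such that the following hold.*

1. **(Upper Bound)** *For every $\theta$ and every $s\ge1$,*
$$\mathrm P(G+c_0V\ge s)\le C/\sqrt s .$$
2. **(Sharpness)** *For every $1\le s\le cK$, some $\theta$ satisfies $\mathrm P(G\ge s)\ge c/\sqrt s$.*

The lower bound comes from *slices*, that is, sets $\{x:\sum_{j\le r}e_jx_j=\ell\}$ with $e_j=\pm1$. On a slice, each of the first $r$ votes is determined by the others, and an Ising model can encode this.

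Taking $\theta^\star=0$ and scaling $\theta$ to infinity shows that a quadratic function on the cube has $O(2^K/\sqrt K)$ strict local maxima. Up to the constant, this is Spink's theorem [15]. Theorem 1 extends that estimate to finite parameters, to dependent base measures, and to levels $s$ much smaller than $K$.

### 3.2 Sub-optimality of the Surrogate Maximizer

A class devoted to a slice with $r=K$ saves a loss of order $K$ on a $K^{-1/2}$ fraction of the items. The next result shows that a gain of this size can only come from a class this small.

**Theorem 2 (Label collapse).** *There are $c_\star,C,K_0>0$, depending only on $\lambda$ and $\pi$, such that the following hold for $K\ge K_0$.*

1. **(Value of the Objective)**
$$F^\circ-\Gamma+3c_\star\sqrt K\le\sup F\le F^\circ+C\sqrt K .$$
2. **(High-Scoring Fits Collapse)** *If $F(\Theta)\ge F^\circ+c_\star\sqrt K$, then some class $z$ satisfies*
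$$\frac1{C\sqrt K}\le\mathrm P(g_\Theta(X)=z)\le\frac C{\sqrt K},$$
*and at least $K^2/C$ entries of its fitted matrix $W_z$ have absolute value at least $1/C$. In particular, $|R(\Theta)-\min\{\pi,1-\pi\}|\le C/\sqrt K$.*
3. **(Near-Maximizers Collapse)** *If $\Gamma\le c_\star\sqrt K$, then item 2 applies to every fit with $F(\Theta)\ge\sup F-c_\star\sqrt K$.*

Since PL-EM never decreases $F$, a run that reaches the level in item 2 stays collapsed.

### 3.3 Recovery under Class-dependent Couplings

The label becomes valuable to the objective when the two classes need different couplings.

**Theorem 3 (Label recovery).** *There is $C=C(\lambda,\pi)$ such that every fit with $F(\Theta)\ge\sup F-\sqrt K$ satisfies*
$$
R(\Theta)\le C\Big(\frac{\sqrt K}{\|\Delta W\|_F^2}\Big)^{1/3}.
$$

Theorems 2 and 3 match for a broad family of panels. Let $\mu_y=\mathbb E[X\mid Y=y]$, and call a panel *$\kappa$-regular* if
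$$
\|\mathrm{Cov}(X\mid Y=y)\|_{\mathrm{op}}\le\kappa\quad(y=0,1),\qquad|\mu_1-\mu_0|^2\ge K/\kappa .
$$
For example, CI judges whose sensitivities and specificities lie in a fixed compact subinterval of $(1/2,1)$ form a regular panel of bounded width.

**Theorem 4 (The $K^{1/4}$ threshold).** *Let $K\to\infty$ with $\lambda,\pi,\kappa$ fixed. Let $\Theta_K$ be any fits with $F(\Theta_K)\ge\sup F-o(\sqrt K)$.*

1. **(Regular Panels)** *If the panels are $\kappa$-regular, a weighted majority vote has risk $O(1/K)$. For some $c=c(\lambda,\pi,\kappa)>0$,*
$$
R(\Theta_K)\longrightarrow
\begin{cases}
\min\{\pi,1-\pi\}&\text{if }\|\Delta W\|_F\le cK^{1/4},\\
0&\text{if }\|\Delta W\|_F/K^{1/4}\to\infty .
\end{cases}
$$
2. **(Curie–Weiss Panels)** *If $\mathrm P_y(x)\propto\exp\big(\frac{\beta_y}{2K}(\sum_jx_j)^2\big)$ with fixed $0<\beta_0<1<\beta_1$, then $R(\Theta_K)\to\min\{\pi,1-\pi\}$.*

All regular CI and class-independent panels lie on the collapse side. For an example with both regimes, give every judge the field $2y-1$, and couple $r$ disjoint pairs with unit strength only when $Y=1$. Then $\|\Delta W\|_F^2=2r$. The label is lost when $r\ll\sqrt K$ and recovered when $r\gg\sqrt K$.

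Item 2 concerns the model of [1, Theorem 1]. That theorem shows that the Bayes risk tends to zero, while the CI predictor has risk exactly $\min\{\pi,1-\pi\}$. Maximizing the surrogate over the correctly specified Ising family thus has the same limiting risk as assuming independence.

**Remark 1 (More data do not help).** Fix $K$ and $\varepsilon>0$. The integrand of $F$ is nonpositive, and every vote pattern has positive probability. Hence, almost surely for all large sample sizes, the empirical objective lies between $(1+\varepsilon)F(\Theta)$ and $(1-\varepsilon)F(\Theta)$ for all $\Theta$ at once. Empirical near-maximizers are therefore population near-maximizers. Held-out surrogate scores also estimate $F$, so they favor the same collapsed fits.

## 4 Limitations and Conclusion

Theorems 2–4 describe fits with high objective values. A well-initialized run may stop at a useful local maximum, and we do not determine the basins of attraction. Our only local result is the six-judge instability in Appendix B. We have run no experiments and make no claim about the accuracies reported in [1].

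The results concern class-dependent fits with pseudo-likelihood scores in the E-step. They do not cover fits constrained to share one coupling matrix, the other E-steps listed in [1], or the example of [1, Theorem 2]. The constants are not optimized, and we do not claim that the exponent $1/3$ in Theorem 3 is sharp.

The defect can be avoided without computing partition functions. One can maximize the pseudo-likelihood *of the mixture*, $\mathbb E\sum_j\log\mathrm P_\Theta(X_j\mid X_{-j})$, which is the objective from which [10] starts. The prior and the two partition functions enter it only through the intercept of the posterior log-odds, and this can be treated as a free parameter. By Gibbs' inequality the truth maximizes this objective. A mixture *of pseudo-likelihoods* lacks this property, which makes it unsafe for choosing among restarts or among levels of the Ising hierarchy.

---

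# Appendix

## A Related Works

Pseudo-likelihood estimation of a single, fully observed Ising model has a well-developed theory [2, 5, 6]. For mixtures, Dikmen [10] proposed pseudo-likelihood responsibilities and evaluated them empirically. Gao and Song [13] develop an EM algorithm for composite likelihoods with missing data. Stoehr and Friel [16] calibrate the posterior over *parameters* obtained from a composite likelihood. We know of no earlier analysis of the maximizers of a mixture of Ising pseudo-likelihoods.

Two results are closest to Theorem 1. Spink [15] proved Holzman's conjecture that a quadratic function on the $K$-cube has at most $\binom K{\lfloor K/2\rfloor}$ strict local maxima. Chang [4] proved an $O(K^{-1/2})$ Littlewood–Offord bound for scalar linear forms, with coefficients of modulus at least one, under Ising models of bounded width. Recent bounds for polynomials, such as [14], do not directly apply here, because $\log L_\theta$ does not have bounded degree.

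Several of our tools are borrowed. From [4] we take the use of isolated vertices in the Edwards–Sokal coupling [11], and the averaging over random signs that produces a heavy slice. Lemma 1 combines the former with Esseen's Fourier argument [12]. Lemma 3 is a second-moment computation of the kind used in [5] and [9]. The Jacobian formula in Appendix B goes back to [8]. The main new steps are Lemmas 4 and 5, which localize the second-moment bound and remove its dependence on $K$.

## B Motivating Example

**Proposition 1 (Six independent judges).** *Let $K=6$ and $\pi=1/2$. Suppose the judges are CI, with sensitivity and specificity $(1+m)/2$, where $0<m\le\sqrt3/2$. Then the true parameter $\Theta^\star$ is a fixed point of population PL-EM. It is not a local maximum of $F$, and the Jacobian of the PL-EM map at $\Theta^\star$ has an eigenvalue greater than one.*

The range of $m$ includes all accuracies in $(0.5,0.93]$.

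*Proof.* With zero couplings, the pseudo-likelihood equals the likelihood. The E-step at $\Theta^\star$ therefore returns the true posterior, and the M-step returns $\Theta^\star$ by Gibbs' inequality.

We now find a direction of positive curvature. Index the classes by $y=\pm1$ and put $\nu=1-m^2$. For numbers $A,B$ to be chosen, consider the line of fits with weights $p_y=(1+\varepsilon Ay)/2$ and local fields
$$
y\operatorname{artanh}m+\varepsilon\Big(B+y\sum_{k\ne j}(x_k-ym)\Big).
$$
Let $q_\varepsilon=\sum_yp_yL_{\theta_y}$, so that $q_0$ is the law of $X$.

We first compute the mass of $q_\varepsilon$, using the notation $\xi_j,t_j,\partial_k$ and identity (6) of Appendix C.1. In class $y$ we have $t_j=O(\varepsilon)$, and $\partial_kt_j=\varepsilon y\nu+O(\varepsilon^2)$ for $k\ne j$. Hence
$$
\sum_xL_{\theta_y}(x)=\mathbb E_y\prod_j(1+\xi_jt_j)
=1+\sum_{j<k}\mathbb E_y[\partial_kt_j\,\partial_jt_k]+O(\varepsilon^3)
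=1+15\nu^2\varepsilon^2+O(\varepsilon^3).
$$
Let $\sigma=\frac{d}{d\varepsilon}\log q_\varepsilon|_{\varepsilon=0}$. Differentiating $F=\sum_xq_0\log q_\varepsilon$ gives
$$
F'(0)=0,\qquad F''(0)=30\nu^2-\mathbb E\sigma^2 .
$$
Here $\sigma=\mathbb E[u_Y\mid X]$, where
$$
u_y=Ay+B\sum_j(x_j-ym)+2y\sum_{j<k}(x_j-ym)(x_k-ym).
$$

The function $\sigma$ belongs to the three-dimensional space of odd, permutation-invariant functions on $\{\pm1\}^6$. For $\phi$ in this space, let $f(\mu)$ be its mean under i.i.d. spins of mean $\mu$. The map $\phi\mapsto f$ is a bijection onto the odd polynomials of degree at most five, and
$$
\mathbb E[\phi\sigma]=\mathbb E_{+1}[\phi u_{+1}]=Af(m)+B\nu f'(m)+\nu^2f''(m).
$$
The common kernel of $f\mapsto f(m)$ and $f\mapsto f'(m)$ is spanned by $f_0(\mu)=\mu(\mu^2-m^2)^2$. Let $\phi_0$ correspond to $f_0$. As $A,B$ vary, $\sigma$ ranges over a coset of $\phi_0^\perp$. We choose them so that $\sigma$ is a multiple of $\phi_0$. Then $\mathbb E\sigma^2=(\nu^2f_0''(m))^2/\mathbb E\phi_0^2$.

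Write $f_0(m+z)=\sum_kb_kz^k=4m^3z^2+8m^2z^3+5mz^4+z^5$. Expanding $\phi_0$ in the orthogonal products $\prod_{j\in S}(x_j-m)$ gives
$$
\mathbb E\phi_0^2=\sum_k\frac{b_k^2\nu^k}{\binom6k}>\frac{16}{15}m^4\nu^2(m^2+3\nu)\ge\frac{32}{15}m^6\nu^2,
$$
where the last step uses $m^2\le3/4$. Since $f_0''(m)=8m^3$, we obtain $\mathbb E\sigma^2<30\nu^2$. Thus $F''(0)>0$.

Finally, $Q(\cdot\mid\Theta)$ is strictly concave, and its Hessian $H$ at $\Theta'=\Theta=\Theta^\star$ is negative definite. Differentiate the identity $\nabla_{\Theta'}Q(\Theta'\mid\Theta)|_{\Theta'=\Theta}=\nabla F(\Theta)$ and apply the implicit function theorem. The Jacobian of the update is $I+(-H)^{-1}\nabla^2F(\Theta^\star)$. It has an eigenvalue greater than one because $\nabla^2F(\Theta^\star)$ has a positive direction. ∎

## C Proofs from Section 3

### C.1 Proof of Theorem 1

In this subsection $X\sim\mathrm P=\mathrm P_{\theta^\star}$, with $\theta^\star=(h^\star,W^\star)$, and constants depend only on $\lambda$. Write $a\wedge b=\min\{a,b\}$. Let $x^k$ be $x$ with its $k$th coordinate flipped, and let $\partial_kf=\frac12(f|_{x_k=1}-f|_{x_k=-1})$. Bounded width gives
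$$
\mathrm P(x^k)\le e^{2\lambda}\mathrm P(x).\tag{1}
$$
We use the Efron–Stein inequality in the following form [3, Chapter 3]. If $f$ is a function of independent variables and $f_i$ does not depend on the $i$th, then $\operatorname{Var}f\le\sum_i\mathbb E(f-f_i)^2$.

We start by exposing independent spins. Given $X$, declare each pair $\{j,k\}$ open, independently, with probability $1-\exp(-|W^\star_{jk}|-W^\star_{jk}X_jX_k)$. This probability is at most $2|W^\star_{jk}|$. Let $U$ be the set of indices in no open pair. Then $\mathrm P(k\in U\mid X)\ge e^{-2\lambda}$. The joint weight of the spins and pairs is proportional to
$$
e^{h^{\star\top}x}\prod_{\text{closed}}e^{-|W^\star_{jk}|}\prod_{\text{open}}\big(e^{W^\star_{jk}x_jx_k}-e^{-|W^\star_{jk}|}\big).
$$
Let $\mathcal F$ be generated by the open pairs and the spins outside $U$. The display shows that, given $\mathcal F$, the spins in $U$ are independent with means $\tanh h_k^\star$. In particular, their variances are at least $c$.

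**Lemma 1 (Small balls).** *Let $w_0,\dots,w_K$ be vectors in a Euclidean space, and let $N=\sum_{k\ge1}(|w_k|^2\wedge1)$. Then $\mathrm P(|w_0+\sum_kX_kw_k|\le1)\le C/\sqrt N$.*

*Proof.* Put $\omega_k=|w_k|^2\wedge1$, and omit from the sums the indices with $\omega_k=0$. First suppose that the spins are independent with variances at least $c$. Then $|\mathbb Ee^{iuX_k}|\le e^{-c\sin^2u}$. Let $Z=w_0+\sum_kX_kw_k$, and let $\zeta$ be an independent standard Gaussian vector. By Jensen's inequality,
$$
e^{-1/2}\mathrm P(|Z|\le1)\le\mathbb Ee^{-|Z|^2/2}=\mathbb Ee^{i\langle\zeta,Z\rangle}
\le\mathbb Ee^{-c\sum_k\sin^2\langle\zeta,w_k\rangle}
\le\sum_k\frac{\omega_k}N\,\mathbb Ee^{-c(N/\omega_k)\sin^2\langle\zeta,w_k\rangle}.
$$
Reduced modulo the period of $\sin^2$, the variable $\langle\zeta,w_k\rangle$ has density at most $C/\sqrt{\omega_k}$. The integral of $e^{-T\sin^2u}$ over a period is at most $C/\sqrt T$. Each expectation on the right is therefore at most $C/\sqrt N$.

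In general, conditioning on $\mathcal F$ gives the bound $C/\sqrt{N_U}$, where $N_U=\sum_{k\in U}\omega_k$. We have $\mathbb E[N_U\mid X]\ge e^{-2\lambda}N$. Efron–Stein, applied by closing one pair at a time, gives
$$
\operatorname{Var}(N_U\mid X)\le\sum_{j<k}2|W^\star_{jk}|(\omega_j+\omega_k)^2\le4\lambda N .
$$
Thus $\mathrm P(N_U<e^{-2\lambda}N/2)\le1\wedge(C/N)\le C/\sqrt N$. ∎

**Lemma 2 (Influences).** *If $\phi(x)=\tanh(w_0+\sum_kw_kx_k)$ and $S\subseteq[K]$, then*
$$\sum_{k\in S}\mathbb E(\partial_k\phi)^2\le C\Big(\sum_{k\in S}(w_k^2\wedge1)\Big)^{1/2}.$$

*Proof.* For $k\in U$ we have $\operatorname{Cov}(\phi,X_k\mid\mathcal F)=\operatorname{Var}(X_k\mid\mathcal F)\,\mathbb E[\partial_k\phi\mid\mathcal F]$. Since $\partial_k\phi$ has constant sign, Bessel's inequality gives $\sum_{k\in U}\mathbb E[|\partial_k\phi|\mid\mathcal F]^2\le C$. Also $\mathbb E|\partial_k\phi|\le e^{2\lambda}\mathbb E[\mathbf 1\{k\in U\}|\partial_k\phi|]$. By Jensen's inequality, $\sum_k(\mathbb E|\partial_k\phi|)^2\le C$. Now use $(\partial_k\phi)^2\le(|w_k|\wedge1)|\partial_k\phi|$ and Cauchy–Schwarz. ∎

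We next fix the competitor $\theta=(h,W)$. Put $a_j=a_j^{\theta^\star}$ and $B=W-W^\star$, and define
$$
\delta_j=a_j^\theta-a_j,\qquad t_j=\tanh(a_j+\delta_j)-\tanh a_j,\qquad
\xi_j=\frac{x_j}{1+x_j\tanh a_j},\qquad D=\sum_j\xi_jt_j .
$$
Neither $\delta_j$ nor $t_j$ depends on $x_j$. We have $V=\sum_jt_j^2$ and $G=\sum_j\log(1+\xi_jt_j)$. Set also
$$
N_j=\sum_k(B_{jk}^2\wedge1),\qquad q_j=\mathrm P(|\delta_j|\le1).
$$
Lemma 1 gives $q_j\le C/\sqrt{N_j}$.

We record five elementary facts. Since $|a_j|\le\lambda$,
$$
c(\delta_j^2\wedge1)\le t_j^2\le4(\delta_j^2\wedge1).\tag{2}
$$
We have $\frac12\le|\xi_j|\le C$, and $\log(1+u)\le u-cu^2$ on $(-1,C]$. So for some $c_0\in(0,1)$,
$$
G+2c_0V\le D\le CK.\tag{3}
$$
The derivative of $\tanh(a+\delta)-\tanh a$ in $a$ is at most $|\delta|\wedge1$ in absolute value. Changing first $a_j$ and then $\delta_j$ gives, at every $x$,
$$
|\partial_kt_j|\le C|W_{jk}^\star||t_j|+(|B_{jk}|\wedge1).\tag{4}
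$$
Lemma 2, applied to both terms of $t_j$, and the bound $\sum_k(W^\star_{jk})^2\le\lambda^2$ give
$$
\sum_{k\in S}\mathbb E(\partial_kt_j)^2\le C\Big(1+\sum_{k\in S}(B_{jk}^2\wedge1)\Big)^{1/2}.\tag{5}
$$
Finally, $\xi_j\mathrm P(x_j\mid x_{-j})=x_j/2$, so every function $f$ satisfies
$$
\mathbb E[\xi_jf]=\mathbb E[\partial_jf].\tag{6}
$$

**Lemma 3 (Second moment).** *If $u_j$ does not depend on $x_j$ for each $j\in S$, then*
$$
\mathbb E\Big(\sum_{j\in S}\xi_ju_j\Big)^2\le C\sum_{j\in S}\mathbb Eu_j^2+\sum_{j,k\in S}\mathbb E(\partial_ku_j)^2 .
$$

*Proof.* The diagonal terms are at most $C\,\mathbb Eu_j^2$. For $j\ne k$, use (6) twice, together with the product rule $\partial_j(fg)=f\,\partial_jg+g(x^j)\,\partial_jf$. This gives
$$
\mathbb E[\xi_ju_j\xi_ku_k]=\mathbb E[\partial_ku_j\,\partial_ju_k]+\mathbb E[u_j(X)\,u_k(X^j)\,\partial_j\xi_k].
$$
The first term is at most $\frac12\mathbb E[(\partial_ku_j)^2+(\partial_ju_k)^2]$. Since $|\partial_j\xi_k|\le C|W^\star_{jk}|$, inequality (1) bounds the second by $C|W^\star_{jk}|(\mathbb Eu_j^2+\mathbb Eu_k^2)$. Sum over $j,k$ and use the width bound. ∎

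The next lemma says that if the conditional means are often close, then $B$ has few large columns once a small number of rows are deleted.

**Lemma 4 (Deleting rows).** *Let $I\subseteq[K]$ and $v\ge1$. Suppose that $\mathcal E=\{\sum_{j\in I}t_j^2\le v\}$ has probability at least $\beta>0$. Put*
$$S=\{j\in I:q_j<\beta/2\},\qquad n_k=\sum_{j\in I\setminus S}(B_{jk}^2\wedge1).$$
*Then $|S|\le Cv$ and $\sum_k(n_k\wedge v)\le Cv/\beta^2$.*

*Proof.* By (2), there is $C_1\ge1$ such that $\sum_{j\in I}(\delta_j^2\wedge1)\le C_1v$ on $\mathcal E$. Each $j\in S$ has $\mathrm P(|\delta_j|>1\mid\mathcal E)\ge\frac12$. Hence $|S|\le2C_1v$.

For $J\subseteq I\setminus S$, let $\delta_J=(\delta_j)_{j\in J}$ and
$$
H(J)=\sum_k\Big(1\wedge\sum_{j\in J}(B_{jk}^2\wedge1)\Big)=\sum_k\Big(1\wedge\sum_{j\in J}B_{jk}^2\Big).
$$
By Lemma 1, there is $M=C/\beta^2$ such that $H(J)\le M$ whenever $\mathrm P(|\delta_J|\le1)\ge\beta/2$. In particular, $H(\{j\})\le M$ for every $j\in I\setminus S$.

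Now include each $j\in I\setminus S$ in $J$ independently with probability $\rho=1/(4C_1v)$. For fixed $x\in\mathcal E$, Markov's inequality shows that $\sum_{j\in J}(\delta_j^2\wedge1)<1$ with probability at least $3/4$. In that case $|\delta_J(x)|<1$. It follows that $\mathrm P(|\delta_J|\le1\mid\mathcal E)\ge\frac12$ with probability at least $1/2$ over $J$. Therefore $H(J)\le M$ with probability at least $1/2$.

By concavity of $u\mapsto u\wedge1$,
$$
0\le H(J)-H(J\setminus\{j\})\le M,\qquad\sum_j\big(H(J)-H(J\setminus\{j\})\big)\le H(J).
$$
Efron–Stein gives $\operatorname{Var}H\le M\,\mathbb EH$. If $\mathbb EH>M$, Chebyshev's inequality yields $(\mathbb EH-M)^2\le2M\,\mathbb EH$. In either case $\mathbb EH\le4M$.

On the other hand, $1\wedge\sum_jb_j\ge1-\prod_j(1-b_j)$ for $b_j\in[0,1]$. Hence
$$
\mathbb EH\ge\sum_k(1-e^{-\rho n_k})\ge\frac12\sum_k(\rho n_k\wedge1)\ge\frac\rho2\sum_k(n_k\wedge v).
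$$
Comparing the two bounds on $\mathbb EH$ proves the lemma. ∎

**Lemma 5 (Localized tail bound).** *For $\varepsilon\in(0,1]$ and $v\ge1$,*
$$\mathrm P(D\ge\varepsilon v,\ V\le v)\le C\varepsilon^{-2}v^{-1/2}.$$

*Proof.* Call the event $\mathcal A$, and assume $\alpha=\mathrm P(\mathcal A)>0$. Let $S_0=\{j:q_j<\alpha/2\}$. Lemma 4 gives $|S_0|\le Cv$. By Lemma 3 and (5),
$$
\mathbb E\Big(\sum_{j\in S_0}\xi_jt_j\Big)^2\le Cv^{3/2}.\tag{7}
$$

For the remaining rows, put
$$I=[K]\setminus S_0,\qquad T=(t_j)_{j\in I},\qquad\mathcal E=\{|T|^2\le4v\},\qquad\beta=\mathrm P(\mathcal E)\ge\alpha .$$
Apply Lemma 4 again, with $I$, $4v$ and this $\beta$. We obtain $S_1\subseteq I$ with $|S_1|\le Cv$, and column sums $n_k$ over $I\setminus S_1$ with $\sum_k(n_k\wedge v)\le Cv/\beta^2$. Every $j\in S_1$ has $q_j\ge\alpha/2$, and so $N_j\le C/\alpha^2$. By (5),
$$
\sum_{j\in S_1}\sum_k\mathbb E(\partial_kt_j)^2\le Cv/\alpha .
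$$
By (4),
$$|\partial_kT|^2\le\sum_{j\in S_1}(\partial_kt_j)^2+C\sum_{j\in I}(W^\star_{jk})^2t_j^2+2n_k .$$
Consequently,
$$
\sum_k\mathbb E\big[(|\partial_kT|^2\wedge v)\mathbf 1_{\mathcal E}\big]\le\frac{Cv}\alpha+Cv+\beta\cdot\frac{Cv}{\beta^2}\le\frac{Cv}\alpha.\tag{8}
$$

We now introduce a cutoff. Let $\chi$ equal $1$ on $[0,1]$, vanish on $[2,\infty)$, and be linear in between. Put $\psi=\chi(|T|/\sqrt v)$. The map $z\mapsto\chi(|z|/\sqrt v)\,(z,\sqrt v)$ is $4$-Lipschitz, has norm at most $3\sqrt v$, and vanishes when $|z|^2>4v$. Therefore
$$
|\partial_k(\psi T)|^2+v(\partial_k\psi)^2\le C(|\partial_kT|^2\wedge v)\big(\mathbf 1_{\mathcal E}(x)+\mathbf 1_{\mathcal E}(x^k)\big).
$$
Since $\partial_kT$ does not depend on $x_k$, (1) and (8) imply
$$
\sum_k\mathbb E|\partial_k(\psi T)|^2+v\sum_k\mathbb E(\partial_k\psi)^2\le Cv/\alpha.\tag{9}
$$

For $j\in I$, let $u_j(x)$ be the average of $\psi t_j$ at $x$ and $x^j$. Then $u_j$ does not depend on $x_j$, and $\psi t_j=u_j+x_jt_j\partial_j\psi$. By convexity and (1),
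$$\mathbb Eu_j^2\le C\,\mathbb E(\psi t_j)^2,\qquad\mathbb E(\partial_ku_j)^2\le C\,\mathbb E(\partial_k(\psi t_j))^2 .$$
Lemma 3, (9) and the bound $|\psi T|^2\le4v$ now give
$$
\mathbb E\Big(\sum_{j\in I}\xi_ju_j\Big)^2\le Cv/\alpha.\tag{10}
$$

On $\mathcal A$ we have $\psi=1$ and $|T|\le\sqrt v$. There, by Cauchy–Schwarz,
$$
\varepsilon v\le D\le\Big|\sum_{j\in S_0}\xi_jt_j\Big|+\Big|\sum_{j\in I}\xi_ju_j\Big|+C\Big(v\sum_k(\partial_k\psi)^2\Big)^{1/2}.
$$
Square and integrate over $\mathcal A$. By (7), (9) and (10),
$$\alpha\varepsilon^2v^2\le C(v^{3/2}+v/\alpha).$$
Whichever term on the right is larger, $\alpha\le C\varepsilon^{-2}v^{-1/2}$. ∎

We can now prove item 1. If $G+c_0V\ge s$, then $D\ge s+c_0V$ by (3). Let $i\ge0$ be the least integer with $V\le2^is$. Then $D\ge(c_0/2)2^is$. Lemma 5 and a union bound give
$$
\mathrm P(G+c_0V\ge s)\le C\sum_{i\ge0}(2^is)^{-1/2}\le C/\sqrt s .
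$$

For item 2, fix $1\le r\le K$, and let $\ell\in\{0,1\}$ have the parity of $r$. For $e\in\{\pm1\}^r$, let $\mathcal S_e=\{x:\sum_{j\le r}e_jx_j=\ell\}$. If $e$ is uniformly random, each fixed $x$ lies in $\mathcal S_e$ with probability $2^{-r}\binom r{\lfloor r/2\rfloor}\ge1/(2\sqrt r)$. Hence, for any law of $X$ and any function $f\ge0$, some $e$ satisfies
$$
\mathbb E[f\mathbf 1_{\mathcal S_e}]\ge\frac{\mathbb Ef}{2\sqrt r}.\tag{11}
$$
Choose such an $e$ for $f=1$. Define $\theta$ by adding $-\tau(\sum_{j\le r}e_jx_j-\ell)^2$ to the exponent of $\mathrm P_{\theta^\star}$. The conditionals with $j>r$ are unchanged. On $\mathcal S_e$, those with $j\le r$ tend to one as $\tau\to\infty$.

Every true conditional probability is at most $(1+\tanh\lambda)/2=:e^{-2c_1}$. So for large $\tau$ we have $G\ge c_1r$ on $\mathcal S_e$. Taking $r=\lceil s/c_1\rceil$ proves item 2. ∎

### C.2 Proof of Theorem 2

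Constants may now depend on $\pi$. Fix a fit and write $g=g_\Theta(X)$. Let $G_{yz},V_{yz},D_{yz}$ be the functions of Appendix C.1 for the true parameter $\theta_y^\star$ and the competitor $\theta_z$. Integrating the tail bound of Theorem 1 up to $CK$, as (3) permits, gives
$$\mathbb E_y(G_{yz}+c_0V_{yz})_+\le C\sqrt K .$$
Also $p_0L_{\theta_0}+p_1L_{\theta_1}\le2L_{\theta_g}$. Therefore every fit satisfies
$$
F(\Theta)-F^\circ\le\log2+\mathbb EG_{Yg}\le C\sqrt K-c_0\,\mathbb EV_{Yg}.\tag{12}
$$
This proves the upper bound in item 1.

For the lower bound, choose $\theta_0$ so that $f=-\log L_{\theta_0}\ge0$ has $\mathbb Ef\le-F^\circ+\Gamma+1$. Since $\Gamma\ge0$, we also have $\mathbb Ef\ge-F^\circ\ge2c_1K$. Choose $e$ by (11) with $r=K$. Let $\theta_1$ have exponent $-\tau(e^\top x-\ell)^2$, and take $p=1/2$. As $\tau\to\infty$, $L_{\theta_1}\to1$ on $\mathcal S_e$. Thus
$$
\sup F\ge-\log2-\mathbb Ef+\mathbb E[f\mathbf 1_{\mathcal S_e}]\ge F^\circ-\Gamma-2+c_1\sqrt K .
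$$
Item 1 follows with $c_\star=c_1/4$.

We turn to item 2. For large $K$, (12) gives $\mathbb EV_{Yg}\le C\sqrt K$ and $\mathbb EG_{Yg}\ge c_\star\sqrt K/2$. Hence some $y,z$ satisfy
$$
\mathbb E_y[G_{yz}\mathbf 1\{g=z\}]\ge c_\star\sqrt K/4 .
$$
Since $G_{yz}\le CK$, this already gives $\mathrm P(g=z)\ge c/\sqrt K$.

By Theorem 1, the values $G_{yz}\le\eta K$ contribute at most $C\sqrt{\eta K}$ to the last expectation. Fix $\eta>0$ so that this is at most $c_\star\sqrt K/8$. Then $\mathrm P_y(G_{yz}>\eta K)\ge c/\sqrt K$. Combining (3), Lemma 3 and (5) gives
$$
cK^{3/2}\le\mathbb E_yD_{yz}^2\le CK+C\sum_j\sqrt{N_j},
$$
where $N_j\le K$ is computed from $W_z-W_y^\star$. For large $K$, there is therefore a set $J$ of at least $cK$ rows with $N_j\ge cK$.

We have $(u+w)^2\wedge1\le2(u^2\wedge1)+2w^2$, and the rows of both true matrices have norm at most $\lambda$. So the bound $N_j\ge cK$ for $j\in J$ persists, with a smaller $c$, when $W_y^\star$ is replaced by $W_{1-y}^\star$ or by zero. The latter case shows that $W_z$ has at least $cK^2$ entries of absolute value at least $c$.

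Now fix either true class $y'$. By Lemma 1, each $j\in J$ satisfies
$$\mathrm P_{y'}\big(|a_j^{\theta_z}-a_j^{\theta^\star_{y'}}|\le1\big)\le C/\sqrt K .$$
By Markov's inequality, outside an event of probability $C/\sqrt K$, at least half of these differences exceed one. In that case $V_{y'z}\ge cK$ by (2). Hence
$$
\mathrm P(g=z)\le\frac C{\sqrt K}+\mathrm P(V_{Yg}\ge cK)\le\frac C{\sqrt K}.
$$
The classifier thus differs from a constant with probability at most $C/\sqrt K$, which gives the claim about its risk. This proves item 2. Item 3 follows from items 1 and 2. ∎

### C.3 Proof of Theorem 3

Keeping only the term of the true class in the mixture shows that $F(\Theta^\star)\ge F^\circ-\log2$. The fit therefore satisfies $F(\Theta)\ge F^\circ-2\sqrt K$. By (12), there is $C_2\ge1$ such that
$$
\mathbb E_y[V_{yz}\mathbf 1\{g=z\}]\le C_2\sqrt K\qquad\text{for all }y,z .
$$
Fix $z$, and suppose $\alpha=\min_y\mathrm P_y(g=z)>0$. Put $v=2C_2\sqrt K/\alpha\ge1$. Markov's inequality gives $\mathrm P_y(V_{yz}\le v)\ge\alpha/2$ for both $y$.

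Apply Lemma 4 under each $\mathrm P_y$, with $I=[K]$ and $B^y=W_z-W_y^\star$. We obtain row sets $S^y$ of size at most $Cv$, and column sums $n_k^y$ with $\sum_k(n_k^y\wedge v)\le Cv/\alpha^2$.

Every row and column of $\Delta W=B^0-B^1$ has squared norm at most $4\lambda^2$. The rows in $S^0\cup S^1$ therefore contribute at most $Cv$ to $\|\Delta W\|_F^2$. The entries of $\Delta W$ are bounded, so $\Delta W_{jk}^2\le C\sum_y((B^y_{jk})^2\wedge1)$. The rest of column $k$ thus contributes at most
$$
4\lambda^2\wedge C(n_k^0+n_k^1)\le C\big((n_k^0\wedge v)+(n_k^1\wedge v)\big).
$$
Summing over $k$ gives $\|\Delta W\|_F^2\le Cv/\alpha^2\le C\sqrt K/\alpha^3$.

We have shown that, for each $z$, some $y$ satisfies
$$\mathrm P_y(g=z)\le\varepsilon:=C\big(\sqrt K/\|\Delta W\|_F^2\big)^{1/3}.$$
If $\varepsilon<1/2$, the two values of $z$ must correspond to different values of $y$. Then $g$ or $1-g$ has error at most $\varepsilon$ in both classes. If $\varepsilon\ge1/2$, the claim is trivial. ∎

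### C.4 Proof of Theorem 4

The relative entropy between two spins with fields $a$ and $a+\delta$ is $\log\cosh(a+\delta)-\log\cosh a-\delta\tanh a$, which is at most $\delta^2/2$. Hence every $\theta$ satisfies
$$
\Gamma\le\tfrac12\max_y\mathbb E_y\big|a^\theta(X)-a^{\theta_y^\star}(X)\big|^2.\tag{13}
$$

We start with item 1. Put $d=\mu_1-\mu_0$. The statistic $d^\top X$ has class means that differ by $|d|^2$, and class variances at most $\kappa|d|^2$. By Chebyshev's inequality, thresholding it at the midpoint has risk at most $4\kappa/|d|^2\le4\kappa^2/K$.

To bound $\Gamma$, we construct one Ising model whose local fields are nearly correct at both class means. Let $b=a^{\theta_1^\star}(\mu_1)-a^{\theta_0^\star}(\mu_1)$ and
$$
\tilde\Omega=\frac{bd^\top+db^\top}{|d|^2}-\frac{(b^\top d)\,dd^\top}{|d|^4}.
$$
This matrix is symmetric and satisfies $\tilde\Omega d=b$. Its entries are $O(1/K)$, because $|b_j|\le2\lambda$, $|d_j|\le2$ and $|d|^2\ge K/\kappa$. Let $\Omega$ be $\tilde\Omega$ with its diagonal set to zero. Then $\|\Omega\|_F\le C$ and $|\Omega d-b|^2\le C/K$.

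For $\theta=(h_0^\star-\Omega\mu_0,\ W_0^\star+\Omega)$ we have
$$
a^\theta(x)-a^{\theta_0^\star}(x)=\Omega(x-\mu_0),\qquad
a^\theta(x)-a^{\theta_1^\star}(x)=(\Omega-\Delta W)(x-\mu_1)+(\Omega d-b).
$$
The covariance bound and (13) give
$$\Gamma\le C(1+\|\Delta W\|_F^2).$$
If $\|\Delta W\|_F\le cK^{1/4}$ with $c$ small enough, then $\Gamma\le c_\star\sqrt K$ for large $K$, and Theorem 2 gives collapse. The other case follows from Theorem 3.

For item 2, the true fields are zero and the true couplings are $\beta_y/K$, so both widths are at most $\beta_1$. Take $\theta=\theta_1^\star$ in (13), and write $Z=K^{-1/2}\sum_jX_j$. This gives $\Gamma\le\beta_1^2(1+\mathbb E_0Z^2)$. Moreover,
$$
\mathbb E_0Z^2=\frac{\mathbb E_{\mathrm{unif}}[Z^2e^{\beta_0Z^2/2}]}{\mathbb E_{\mathrm{unif}}[e^{\beta_0Z^2/2}]}\le\mathbb E_{\mathrm{unif}}[Z^2e^{\beta_0Z^2/2}].
$$
The right side is bounded uniformly in $K$, since $\beta_0<1$ and $\mathrm P_{\mathrm{unif}}(|Z|\ge u)\le2e^{-u^2/2}$ by Hoeffding's inequality. Thus $\Gamma=O(1)$, and Theorem 2 applies. ∎
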